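# Quantifier Elimination for Loop-Free Differential Refinement Logic under Fast Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves a quantifier elimination theorem for differential refinement logic dRL at short sampling periods. It covers loop-free formulas without uninterpreted symbols in which every polynomial differential equation runs for at most one sampling period $T$ and starts with bounded values of its nonlinear variables. Every such formula is equivalent to a formula of real arithmetic in its parameters once $T$ is below a positive semialgebraic function of those parameters. The equivalent formula and the bound on $T$ are computable when the flows are differentially algebraic. This includes linear differential equations with symbolic constant coefficients and differential equations with elementary general solutions. Neither robustness nor Schanuel's conjecture is assumed. For such plants and an idempotent abstract controller, it is therefore decidable whether a time-triggered control loop refines another control loop at all sufficiently short sampling periods.

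## 1 Introduction

Digital controllers act periodically, whereas the models that are convenient to verify react exactly when an event occurs. Differential refinement logic (dRL) [16] connects the two by a formula $\alpha\le\beta$, which says that the hybrid program $\beta$ can reach every state that $\alpha$ can reach. Prebet and Platzer [22] give dRL a uniform substitution calculus. They also show that refinement of control loops with an idempotent abstract controller is decidable, *provided* that a safety condition on the plant is decidable. They discharge this proviso when the solution of the plant is expressible by terms, or when the abstract evolution domain is algebraic.

The proviso is a serious restriction. Linear friction already makes the solution transcendental, and a safety margin is an inequality. For linear plants and a prescribed time bound, the known general decision procedures depend on Schanuel's conjecture [4,17]. Procedures that avoid the conjecture restrict the eigenvalues, or require the property to survive perturbations.

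The sampling period, however, is usually chosen by the designer. The question then is whether sampling fast enough makes the implementation correct, for which parameters, and how fast is enough. This paper answers that question exactly, for arbitrary nestings of quantifiers, modalities and refinements. For a loop-free formula $\psi(c,T)$ with parameters $c$, whose differential equations obey the time and state bounds of Definition 1, it obtains a valid formula

$$0<T<\tau(c)\;\to\;\big(\psi(c,T)\leftrightarrow\chi(c)\big).$$

Here $\chi$ is a formula of real arithmetic and $\tau$ is positive and semialgebraic. Both *exist* for all polynomial differential equations. Both are *computable* if the flows are differentially algebraic.

The difficulty is that no Taylor order suffices in advance. Quantified states may depend on $T$, and a tight property can hold only because infinitely many Taylor coefficients cancel. The proof treats $T$ as an infinitesimal and eliminates quantifiers within a countable ring of power series generated by the flows (Section 4). It then finds a finite certificate for every exact cancellation in that ring (Section 5). Finally, it turns the infinitesimal into an explicit real bound (Section 6). Section 7 applies the result to control loops and explains its restrictions.

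## 2 Related Work

Reachability is decidable for linear differential equations with special spectra [13], and semialgebraic invariance is decidable for all polynomial differential equations [15,21]. The invariance procedures describe a short evolution from one fixed state. They do not provide one duration for all states, nor do they handle successive evolutions under alternating quantifiers. Approximate decision procedures [10] and recent completeness theorems [1,20,24] cover prescribed time horizons, but for robust or open properties. Control theory offers sufficient conditions for stabilization by fast sampling [19]. The conditions computed here are necessary and sufficient.

The elimination method is due to Denef and van den Dries [7]. Its version for two kinds of variables is due to Lipshitz [14], see also [5]. Cubides Kovacsics and Haskell [6] prove quantifier elimination for real closed valued fields with such an analytic structure. These results give no decision procedure. Section 4 follows their method, but *derives* the finiteness property that it needs from Weierstrass division alone. This keeps the ring of series small enough for a zero test.

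Van den Dries [9] shows that differentially algebraic germs are closed under Weierstrass division, and defines the results of division through complex roots. That device is reused in Lemma 4. Denef and Lipshitz [8] decide the existence of power series solutions of algebraic ordinary differential equations. Van der Hoeven [11,12] develops zero tests and effective Weierstrass division for differentially algebraic germs at a point. Section 5 treats series along a whole state space and needs only the vector field as input. Its use of Newton's lemma follows Macintyre and Wilkie [17]. In place of Schanuel's conjecture it has a differential argument in the spirit of Ax [2], expressed by a vectorial Darboux equation as in [21].

## 3 Differential Refinement Logic under Fast Sampling

### 3.1 Sampled Formulas

The syntax and semantics of dRL are those of [22]. Formulas are built from polynomial inequalities by connectives, quantifiers, modalities $[\alpha]\varphi$ and refinements $\alpha\le\beta$. Loop-free programs are built from tests, deterministic and nondeterministic assignments, and differential equations, by choice and sequence. All formulas here are *concrete*: they have rational constants but no uninterpreted symbols. The maximum norm is written $|x|$.

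**Definition 1 (Sampled formula).** A loop-free formula $\psi(c,T)$ is *sampled* if its free variables are among the parameters $c$ and the period $T$, none of these is ever bound, and every differential equation in it occurs in the form

$$?(|x|\le b(c)\wedge t\ge t_0);\ \{x'=f(x),\ y'=A(x)y+a(x)\ \&\ Q\wedge t-t_0\le T\}.\tag{1}$$

Here $b,f,A,a$ are polynomial, one of the equations is $t'=1$, and $t_0$ does not evolve. Variables that occur on a right-hand side without evolving are counted among $x$ or $y$, with derivative zero.

The variables $y$ need no bound. If $x$ consists of parameters only, then $|x|\le 1+\sum c_i^2$ is always true. Linear differential equations with symbolic coefficients therefore need no state bound at all.

*Example 1 (Braking with drag).* Add drag to the time-triggered car of [22]:

$$t_0:=t;\ \{p'=v,\ v'=u-kv,\ t'=1\ \&\ t-t_0\le T\}.$$

With $k$ as a parameter, this has form (1) with $x=(k)$ and a redundant test. For quadratic drag $v'=u-kv^2$, take $x=(v,u,k)$ and bound the velocity and the control input by parameters.

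### 3.2 Flows

A *flow series* is a tuple $Y(x,s)$ over $\mathbb Q[x][[s]]$ with $\partial_sY=g(Y)$ for a polynomial map $g$ over $\mathbb Q$. It is specified by $g$ and the polynomials $Y(x,0)$. The solution of (1) after time $s$ is $(X(x,s),\,M(x,s)y+m(x,s))$, where $(X,M,m)$ is a flow series, called the *flow* of (1). By the variational equations, any finitely many partial derivatives of a flow series are entries of a larger flow series.

**Definition 2 (Differentially algebraic flow).** A flow series is *differentially algebraic* if its entries and all their partial derivatives generate a field of finite transcendence degree over $\mathbb Q$.

Algebraic relations persist under analytic continuation, so this can be checked on any nonempty open set of initial values and times. Differentially algebraic functions are closed under algebraic operations and composition. Hence every differential equation with an elementary general solution qualifies, including both in Example 1.

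In particular, (1) qualifies whenever $f=0$. On a suitable open set, its flow is then rational in $x$, $s$, the eigenvalues $\lambda_i$ of $A(x)$, and the $e^{\lambda_is}$. This covers linear plants whose matrices depend on held control inputs, such as vehicles with a commanded speed and turn rate.

### 3.3 Elimination Theorems

For $n\ge1$ define

$$\mathrm{Fast}_n(c,T)\;\equiv\;T>0\wedge\bigwedge_p\Big(p(c)=0\ \vee\ T\,\big(2+\textstyle\sum c_i^2\big)^n<|p(c)|\Big),$$

where $p$ ranges over the integer polynomials whose degree and coefficients are at most $n$ in absolute value. This formula says $0<T<\tau_n(c)$ for a positive semialgebraic function $\tau_n$. Without parameters it says $0<T<2^{-n}$.

**Theorem 1 (Elimination under fast sampling).** *For every sampled formula $\psi(c,T)$ there are $n$ and a quantifier-free formula $\chi(c)$ of real arithmetic with rational coefficients such that the following formula is valid:*

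$$\mathrm{Fast}_n(c,T)\to\big(\psi(c,T)\leftrightarrow\chi(c)\big).\tag{2}$$

**Theorem 2 (Effective elimination).** *There is an algorithm that takes a sampled formula $\psi$ and, if it terminates, returns $n$ and $\chi$ for which (2) is valid. It terminates whenever all flows in $\psi$ are differentially algebraic.*

Thus $\chi$ describes exactly the parameters for which $\psi$ holds at all sufficiently short periods. The bound $\tau_n(c)$ is uniform in everything that $\psi$ quantifies. For example, $\psi$ can say that a formula is an inductive invariant of a time-triggered loop, or that such an invariant exists within a given template.

## 4 Quantifier Elimination for an Infinitesimal Period

### 4.1 Series

Variables come in two kinds, *bounded* and *small*. For a finite tuple $u=(x;\rho)$ of bounded variables $x$ and small variables $\rho$, let $\mathcal S(u)=\mathbb Q[x][[\rho]]$. Let $I$ be the ideal generated by the small variables. A polynomial substitution is *admissible* if it maps small variables into $I$.

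A series $g$ is *regular of degree $d$* in the variable $z$ in either of two cases:

- $z$ is bounded, and $g$ modulo $I$ is a monic polynomial of degree $d$ in $z$.
- $z$ is small, and $g\equiv z^d$ modulo $z^{d+1}$ and the other small variables.

For such $g$, the Weierstrass division theorem [5,14] writes every $f\in\mathcal S(u)$ uniquely as $qg+r$, where $r$ is a polynomial in $z$ of degree below $d$. Truncations of $q$ and $r$ modulo powers of $I$ are computable from truncations of $f$ and $g$. The case $f=z^d$ gives *preparation*: $qg=P$ for some $q\in1+I$ and a monic polynomial $P$ of degree $d$ in $z$. If $z$ is small, the lower coefficients of $P$ lie in $I$.

Fix finitely many flow series $Y(x,s)$, with $x$ bounded and $s$ small.

**Definition 3 (Generated series).** The rings $\mathcal W(u)\subseteq\mathcal S(u)$ form the least family that contains the polynomials and the entries of these flow series, and is closed under ring operations, admissible substitution, and taking the quotient and the coefficients of the remainder in Weierstrass division. A *name* is a term that constructs a series in this way.

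Regularity is visible on a truncation, so the set of names is decidable. Division by a single variable has two useful consequences. The coefficients of $f\in\mathcal W(u,v)$, as a series in $v$, lie in $\mathcal W(u)$. Moreover, $I\cap\mathcal W(u)$ is generated over $\mathcal W(u)$ by the small variables.

### 4.2 Analytic Fields

In a field with valuation ring $\mathcal O$ and maximal ideal $\mathfrak m$, a *point* assigns elements of $\mathcal O$ to bounded variables and elements of $\mathfrak m$ to small variables.

**Definition 4 (Analytic field).** An *analytic field* is a real closed field with a proper convex subring $\mathcal O$ and a function for each generated series, which is zero except at points. At each point, evaluation is required to be a ring homomorphism $\mathcal W(u)\to\mathcal O$ that extends the evaluation of polynomials and commutes with admissible substitution.

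The language is that of ordered fields, including inverses, with a predicate for $\mathcal O$ and a symbol for each name. Substructures are therefore subfields. Every subfield contained in $\mathcal O$ is a substructure, because its points have $\rho=0$ and $f(x;0)$ is a polynomial.

**Lemma 1 (Elimination).** *The theory of analytic fields has quantifier elimination.*

**Lemma 2 (Choice of the infinitesimal).** *Let analytic fields $K,K'$ have a common ordered subfield $F$ inside their valuation rings. Let $\varepsilon,\varepsilon'$ be positive elements of their maximal ideals. Then $\varepsilon$ in $K$ and $\varepsilon'$ in $K'$ satisfy the same formulas over $F$.*

Weierstrass division makes quantified variables occur polynomially, after which they can be eliminated algebraically. Appendix A gives both proofs.

## 5 Certificates for Identities

To enumerate the axioms of analytic fields, one must recognize when two names denote the same series. This reduces to solving equations in power series in one variable $\sigma$. Let $C$ be the algebraic closure of $\mathbb Q(\lambda_1,\lambda_2,\dots)$, a computable field.

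**Definition 5 (Flow system).** A *flow system* has unknowns $x=(x_1,\dots,x_n)$ and $s=(s_1,\dots,s_m)$. It consists of finitely many polynomial equations over $C$ in $x$, $s$ and flow series $Y^i(x^i,s_i)$, where $x^i$ is a subtuple of $x$. A *curve* assigns elements of $C[[\sigma]]$ to $x$ and elements of $\sigma C[[\sigma]]$ to $s$, with $x_1=\sigma$. A *solution* is a curve that satisfies the equations.

**Lemma 3 (Solvability).** *There is an algorithm that accepts only solvable flow systems, and accepts every solvable flow system whose flow series are differentially algebraic.*

Newton's lemma solves a nonsingular subsystem. The remaining equations are then shown to satisfy a homogeneous linear differential equation along the resulting curve. Finitely many coefficients therefore decide whether they vanish.

**Lemma 4 (Identities).** *There is an algorithm that, given the flow series, enumerates true identities between names. It enumerates all of them if the flow series are differentially algebraic.*

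Appendix B gives both proofs.

## 6 From Infinitesimal to Real Periods

Given a radius for each variable, let $\|f\|$ be the sum of the absolute values of the terms of $f$ at those radii.

**Lemma 5 (Polynomial growth).** *For each name $f$ one can compute $k\ge1$ such that, for every real $N\ge2$, we have $\|f\|\le N^k$ when bounded variables have radius $N$ and small variables have radius $N^{-k}$.*

The proof is in Appendix C. The polynomial dependence on $N$ is what makes the bound on $T$ semialgebraic in the parameters.

*Proof (Theorems 1 and 2).* Generate $\mathcal W$ from the flows of $\psi$. Interpret each name in $\mathbb R$ by the sum of its series where that converges absolutely, and by zero elsewhere.

*A true theory.* Call $N\ge2\wedge|x|\le N\wedge|\rho|\le N^{-k}$ the *$k$-box condition*. Let $\mathsf R$ consist of the axioms of real closed fields and the following universally quantified statements.

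1. The $k$-box condition implies $|f(x;\rho)|\le N^k$, for $k$ as in Lemma 5.
2. The $k$-box condition implies that names of polynomials, sums, products and substitution instances evaluate as such. In each statement, $k$ is computed large enough for absolute convergence, as in the proof of Lemma 5.
3. Names of the same series denote the same function.

All of these hold in $\mathbb R$.

*Translation.* Only finitely many variables and differential symbols are read or written by $\psi$. Describe each loop-free program by a first-order relation between their initial and final values. Modalities and refinements then translate directly by their semantics.

A run of (1) has a duration $r\in[0,T]$. Its relation says that the test holds, that for some such $r$ the translated domain holds along the flow on $[0,r]$, and that the final state is the flow at $r$, with the differential symbols set to the right-hand sides. This gives a formula $\psi^*(c,T)$ that depends on the values $Y(x,s)$ only for $|x|\le b(c)$ and $0\le s\le T$.

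By Lemma 5 one can compute $n_0$ such that $\mathrm{Fast}_{n_0}$ places these arguments inside the domains of convergence. There the series give the unique solutions of the differential equations. So $\mathrm{Fast}_{n_0}$ implies $\psi\leftrightarrow\psi^*$ in $\mathbb R$.

*Compactness.* Consider a model of $\Sigma=\mathsf R\cup\{\mathrm{Fast}_n(c,T):n\ge1\}$, and let $\mathcal O$ be the convex hull of $\mathbb Q(c)$. Every polynomial in $c$ is bounded by a power of $2+\sum c_i^2$. Hence $T$ is smaller than every positive element of $\mathbb Q(c)$, that is, $0<T\in\mathfrak m$.

Every point satisfies every box condition with $N=2+|x|\in\mathcal O$. Setting all functions to zero away from points thus produces an analytic field. It does not change the truth of $\psi^*$, whose relevant arguments are points.

By Lemma 2 for $F=\mathbb Q(c)$, two models of $\Sigma$ agree on $\psi^*$ whenever they agree on the signs of all integer polynomials in $c$. By compactness, $\Sigma$ entails $\psi^*\leftrightarrow\chi$ for a Boolean combination $\chi(c)$ of such sign conditions. Since $\mathrm{Fast}_{n+1}$ implies $\mathrm{Fast}_n$, there is $n\ge n_0$ with

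$$\mathsf R\vdash\forall c\,\forall T\,\big(\mathrm{Fast}_n\to(\psi^*\leftrightarrow\chi)\big).\tag{3}$$

As $\mathbb R$ satisfies $\mathsf R$, Theorem 1 follows.

*The algorithm.* Search for $n\ge n_0$, $\chi$ and a first-order proof of (3), using only those axioms of the third group that Lemma 4 enumerates. Every axiom used is true, so every answer is correct. For differentially algebraic flows all of $\mathsf R$ is enumerated, so the search succeeds. ∎

## 7 Decidability of Refinement under Fast Sampling

### 7.1 Control Loops

Consider the control loops of [22, Section 6], with bodies $\alpha\equiv ctrl_a;plant_a$ and $\beta\equiv ctrl_b;plant_b$. The plants are

$$plant_a\equiv\{\bar y'=p\ \&\ Q\},\qquad plant_b\equiv\{\bar y'=q\ \&\ R\},$$

where $p,q$ are polynomial, $Q,R$ are formulas of real arithmetic, and both plants contain the clock $t'=1$. The controllers are discrete and loop-free and do not write $\bar y$. Differential symbols occur only on the left-hand sides of the plants. Neither program writes $c$ or $T$.

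**Theorem 3 (Refinement under fast sampling).** *Suppose that $\alpha$ ends in a program of form (1) with differentially algebraic flow, and that $ctrl_b;ctrl_b=ctrl_b$. Then one can compute $n$ and a formula $\chi(c)$ of real arithmetic with the following property. Whenever $\mathrm{Fast}_n(c,T)$ holds, $\alpha^*\le\beta^*$ is true in all states with these values of $c,T$ if and only if $\chi(c)$ holds.*

*Proof.* As in [22], the refinement holds in all such states if and only if

$$(ctrl_a;?Q\le ctrl_b)\ \wedge\ [\alpha](p=q\wedge R)\tag{4}$$

does. We recall the argument. Given (4), every run of $\alpha$ is a run of $\beta$, so the loops refine.

Conversely, assume that the loops refine. Neither body reads the initial value of $t'$, so take it to be $0$. Every run of $\alpha$ ends with $t'=1$ and must therefore be matched by at least one iteration of $\beta$. Its final state satisfies $\bar y'=p$, $\bar y'=q$ and $R$, which gives the second conjunct.

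For the first conjunct, extend a run of $ctrl_a;?Q$ by an evolution of duration zero. The clock forces all matching executions of $plant_b$ to have duration zero, so they change only differential symbols. Deleting them leaves a nonempty sequence of runs of $ctrl_b$. By idempotence, a single run has the same effect.

The closure of (4) under universal quantification of all variables except $c,T$ is a sampled formula. Apply Theorem 2. ∎

It is thus decidable whether every parameter value that satisfies a given arithmetic assumption admits the refinement at all sufficiently short periods. The abstract plant needs no time bound, no condition on its flow, and no algebraic domain.

### 7.2 Role of the Restrictions

*Loops.* Unrestricted loops simulate counter machines without using $T$, so they make the problem undecidable.

*State bounds.* Run $u'=\omega v,\ v'=-\omega u$ from $(0,1)$ for time exactly $T$. The result is $u=\sin(\omega T)$. If $\omega$ could be quantified without a bound, one formula would define the whole sine function, and hence the integers, for every $T>0$. The problem would be undecidable even for elementary flows.

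*Short periods.* At $T=1$, sampled formulas define the exponential function on $[0,1]$. The known decision procedure for that theory assumes Schanuel's conjecture [17].

*Differentially algebraic flows.* This paper leaves open whether $n$ and $\chi$ are computable for all polynomial flows. A positive answer would decide the center problem for polynomial Abel equations. That problem asks whether all small solutions of $dy/d\theta=p(\theta)y^2+q(\theta)y^3$ satisfy $y(1)=y(0)$. For $d\ge\deg p,\deg q$, the substitution $y(\theta)=T^{d+1}w(T\theta)$ gives the polynomial equation

$$w'=T^dp(t/T)\,w^2+T^{2d+1}q(t/T)\,w^3.$$

The return map is analytic. So there is a center exactly if $w(0)=1$ implies $w(T)=1$ for all small $T$, and this implication is a sampled formula.

## 8 Conclusion

At sufficiently short sampling periods, sampled formulas of dRL reduce to real arithmetic. For differentially algebraic flows, the reduction and a sufficient period are computable. In that regime this discharges the plant condition in the decidability theorem of [22], without a robustness assumption or a number-theoretic conjecture.

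The algorithm is a proof search and comes with no complexity bound. It establishes the validity of (2), but does not derive (2) in the calculus of [22]. Efficient special cases and such derivations are natural next steps.

## A Proofs for Section 4

Fix analytic fields $K,K'$ with a common substructure $F$. Let $F^\circ$ be its valuation ring and $\bar F$ its residue field.

For $f\in\mathcal W(u,v)$ and a point $a$ of $F$, the expression $f(a,v)$ has coefficients in $F^\circ$ as a series in $v$. It also has values at the points of $K$ and of $K'$. Identify two such expressions if both their coefficients and their values agree. This gives a ring $F^\circ\langle v\rangle$, whose $F$-linear span is written $F\langle v\rangle$. For $F=\mathbb Q$ both are $\mathcal W(v)$.

For $v=(y;\eta)$, reducing the coefficients of $g\in F^\circ\langle v\rangle$ modulo $\mathfrak m$ gives its *reduction* $\bar g\in\bar F[y][[\eta]]$. Call $g$ regular if $\bar g$ is. The *rank* of $v$ is the pair (number of bounded variables, number of small variables), ordered lexicographically.

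**Lemma 6 (Division with parameters).** *Division and preparation hold in $F^\circ\langle v\rangle$ for regular $g$. The factor $q$ in preparation takes its values in $1+\mathfrak m$.*

*Proof.* Write $g=G(a,v)$ with $G\in\mathcal W(u,v)$ and $u=(x;\rho)$. Regularity of $G$ prescribes a value $e_j\in\{0,1\}$ for the coefficients $G_j(x)$ of certain monomials $v^j$ in $G|_{\rho=0}$. Only finitely many of these polynomials differ from their prescribed values. For each of them, $G_j(a)-e_j\in\mathfrak m$, because $\bar g$ is regular.

Introduce small parameters $\rho_j$ with these values. The series $G-\sum_j(G_j-e_j-\rho_j)v^j$ is regular and still represents $g$. Divide by it in $\mathcal W$ and substitute the parameters. ∎

**Lemma 7 (Lowering the rank).** *Let $v$ be nonempty, let $g_1,\dots,g_l\in F^\circ\langle v\rangle$ have nonzero reductions, and let $b$ be a point of $K$. Then there are*

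- *tuples of variables $w,z$, with $w$ of smaller rank than $v$,*
- *an admissible linear map $\pi:(w,z)\mapsto v$ over $\mathbb Q$ and a polynomial $\Lambda\in F^\circ[w,z]$,*
- *a point $b^*$ with coordinates in the field $F(b)$, such that $\pi(b^*)=b$ and $\Lambda(b^*)=0$,*

*for which the following hold modulo $\Lambda$.*

*(a) For each $i$, $q_i\,(g_i\circ\pi)\in F^\circ\langle w\rangle[z]$ for some $q_i\in F^\circ\langle w,z\rangle$ with values in $1+\mathfrak m$.*

*(b) For any further variables $v'$ and any $f\in F^\circ\langle v,v'\rangle$, the series $f\circ\pi$ is a multiple of $g_1\circ\pi$ plus an element of $F^\circ\langle w,v'\rangle[z]$.*

*Proof.* Let $v=(y;\eta)$. Since $\mathbb Q$ is infinite, a suitable invertible rational linear change of variables makes finitely many nonzero polynomials over $\bar F$ monic in the last variable, up to constant factors. If $\eta$ is empty, this makes all $g_i$ regular up to units of $F^\circ$, and Lemma 6 gives the claim with $\Lambda=0$.

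Otherwise, a rational linear change of $\eta$ makes all $\bar g_i$ nonzero on the axis of the last small variable $\eta_*$:

$$\bar g_i(y;0,\eta_*)=\bar p_i(y)\,\eta_*^{d_i}+\text{higher powers of }\eta_*,\qquad p_i\in F^\circ[y],\quad\bar p_i\ne0.$$

Put $p=\prod p_i$.

*Case $p(b)\in\mathfrak m$.* Then $\bar p$ is not constant. Add a small variable $\eta_0$ with value $p(b)$, and let $\Lambda=p-\eta_0$. After a linear change of $y$, the polynomial $\Lambda$ is regular in a bounded variable $z$, up to a unit. Division by $\Lambda$ makes every series polynomial in $z$. The remaining variables $w$ include one bounded variable fewer than $v$.

*Case $p(b)\notin\mathfrak m$.* Add a bounded variable $y_0$ with value $1/p(b)$, and let $\Lambda=y_0p-1$. The series

$$g_i^*=y_0\,(p/p_i)\,g_i-\Lambda\,\eta_*^{d_i}$$

is regular of degree $d_i$ in $\eta_*$. Modulo $\Lambda$, it is a multiple of $g_i$ and satisfies $p_ig_i^*=g_i$. Preparing the $g_i^*$ and dividing by $g_1^*$ gives (a) and (b), except that the results are polynomial only in $\eta_*$.

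After a linear change of $(y_0,y)$, the polynomial $\Lambda$ is regular in a bounded variable $y_*$, up to a unit. Divide all coefficients by $\Lambda$ and put $z=(y_*,\eta_*)$. The remaining variables $w$ include as many bounded variables as $v$ and one small variable fewer. ∎

**Lemma 8 (Normalization).** *Every nonzero element of $F\langle v\rangle$ is a scalar multiple of an element of $F^\circ\langle v\rangle$ with nonzero reduction.*

*Proof.* Call an element *normal* if it is zero or such a multiple. It suffices to show that $f(a,v)$ is normal for $f\in\mathcal W(u,v)$ and a point $a$ of $F$. We use induction on the rank of $u$. If $u$ is empty, the coefficients are rational and the claim is clear.

*Linear combinations.* Let $w$ have smaller rank than $u$, let $r_1,\dots,r_d\in\mathcal W(w,v)$, and let $a^*$ be a point of $F$. We show that every $F$-linear combination of the $r_i(a^*,v)$ is normal. We may assume that they are linearly independent.

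For $e=0,\dots,d$ we construct a basis $h_1,\dots,h_e\in F^\circ\langle v\rangle$ of the span of the first $e$, and monomials $j_1,\dots,j_e$ in $v$, such that the coefficient matrix $((h_i)_{j_k})$ is the identity. Given these for $e$, form the determinant $D\in\mathcal W(w,v)$ with rows

$$\big(r_i,\ (r_i)_{j_1},\dots,(r_i)_{j_e}\big),\qquad i=1,\dots,e+1.$$

The cofactor of $r_{e+1}$ is nonzero at $a^*$, since it is the determinant of a change of basis, up to sign. So $D(a^*,v)\ne0$. Its coefficients at $j_1,\dots,j_e$ vanish. By the induction hypothesis, it is a multiple of some $h_{e+1}\in F^\circ\langle v\rangle$ with coefficient $1$ at a monomial $j_{e+1}$. Subtracting $F^\circ$-multiples of $h_{e+1}$ from the earlier $h_i$ completes the step.

Now divide a nonzero combination $\sum\mu_ih_i$ by a coefficient $\mu_k$ of least valuation. The result lies in $F^\circ\langle v\rangle$ and has coefficient $1$ at $j_k$, as required.

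*Induction step.* Let $f\ne0$, and let $g\in\mathcal W(u)$ be a nonzero coefficient of $f$. Apply Lemma 7(b) over the substructure $\mathbb Q$ to $g$ and the point $a$, with $v$ as the further variables. Substituting the resulting point, which lies in $F$, gives

$$f(a,v)=g(a)\,q+r.$$

Here $q\in F^\circ\langle v\rangle$, and $r$ is a linear combination of the kind just treated. So $r=\mu h$, with $\mu\in F$, $h\in F^\circ\langle v\rangle$ and $\bar h\ne0$.

If $g(a)=0$, we are done. If $g(a)\ne0$ and $\mu/g(a)\in F^\circ$, then $f(a,v)/g(a)$ lies in $F^\circ\langle v\rangle$ and has a coefficient $1$. Otherwise $g(a)/\mu\in\mathfrak m$, and $f(a,v)/\mu$ has reduction $\bar h$. ∎

*Proof (Lemma 1).* By the standard criterion [18, Section 3.1], it suffices to transfer existential sentences over $F$ from $K$ to $K'$. We use the theorem of Cherlin and Dickmann [3]: real closed fields with a proper convex subring have quantifier elimination in the language of ordered rings with the relation $a\in b\,\mathcal O$.

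Fix witnesses in $K$. Where the arguments of a function symbol form a point, name them by new variables. Elsewhere, replace the value by zero and record that the arguments are not a point. It remains to prove the following claim.

> Let $\theta$ be a formula of ordered valued fields over $F$, and let $h$ be a tuple from $F\langle v\rangle$. If $\theta(h)$ holds at a point $b$ of $K$, then it holds at a point of $K'$.

We use induction on the rank of $v$. For empty $v$ the claim follows from [3]. Otherwise, by [3], $\theta(h)$ is a Boolean combination of sign conditions and divisibility conditions on elements of $F\langle v\rangle$. By Lemma 8, the nonzero ones are scalar multiples of series $g_i$ with nonzero reduction. Apply Lemma 7, and let $P_i\in F^\circ\langle w\rangle[z]$ be the polynomials from (a).

Multiplication by $1+\mathfrak m$ preserves signs and divisibility. So wherever $\Lambda=0$, in either field, $g_i\circ\pi$ can be replaced by $P_i$. Consider the statement that some point $z$ satisfies $\Lambda=0$ and the resulting conditions. It is a formula of ordered valued fields in the coefficients of $\Lambda$ and the $P_i$, which lie in $F\langle w\rangle$. It holds at a point of $K$, and so by induction at a point of $K'$. Applying $\pi$ proves the claim. ∎

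*Proof (Lemma 2).* Here $F^\circ=F$. Let $\eta$ be one small variable. By Lemmas 8 and 6, each nonzero $h\in F\langle\eta\rangle$ has the form $\mu\eta^dq$, where $\mu\in F$ and $q$ is a unit with values in $1+\mathfrak m$.

Hence $h(\varepsilon)\mapsto h(\varepsilon')$ extends to an isomorphism of ordered valued fields between the fraction fields. Their valuation rings consist of the values $h(\varepsilon)$ and $h(\varepsilon')$, respectively.

Suppose that $h_1(\varepsilon),\dots,h_k(\varepsilon)$ form a point for $f\in\mathcal W(z)$. Each $z_i-h_i$ is regular of degree $1$ in $z_i$. Successive division gives $h\in F\langle\eta\rangle$ with $f(h_1,\dots,h_k)=h$ at both $\varepsilon$ and $\varepsilon'$. So the two fraction fields are isomorphic substructures, and Lemma 1 applies. ∎

## B Proofs for Section 5

For a flow system, let $\mathcal R\subseteq C[x][[s]]$ be the $C$-algebra generated by $x$, $s$, the entries of its flow series and all their partial derivatives. Elements of $\mathcal R$ are given by expressions in these generators. For an ideal $\mathfrak v\subseteq C[x]$, write $E\equiv_{\mathfrak v}0$ if all coefficients of $E$, as a series in $s$, lie in $\mathfrak v$. In this appendix a prime denotes $d/d\sigma$.

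**Lemma 9 (Vanishing on initial sets).** *The relation $E\equiv_{\mathfrak v}0$ is decidable for $E\in\mathcal R$.*

*Proof.* This is the ideal chain argument of [15,21]. After enlarging the flow series, $E$ is a polynomial in $x,s$ and their entries $Y$. Each $\partial/\partial s_i$ lifts to a derivation of the polynomial ring $C[x,s,Y]$.

The ideals generated by the derivatives of $E$ of order at most $k$ form an ascending chain. Once two consecutive ideals agree, the chain is constant, and Gröbner bases detect this. It then suffices to check that the finitely many generators lie in $\mathfrak v$ after substituting $s=0$ and the initial values of $Y$. ∎

**Lemma 10 (Order bound).** *There is an algorithm that reads finitely many coefficients of a nonzero $h\in C[[\sigma]]$ and of a square matrix $B$ over $C[[\sigma]]$, and returns $N$ with the following property: if $hH'=BH$ and $H\equiv0\pmod{\sigma^N}$, then $H=0$.*

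*Proof.* Let $B$ have size $r$. For a row vector $w_0$, put $w_{i+1}=w_i'+w_iB/h$. By the cyclic vector theorem [23, Chapter 2], some $w_0$ makes $w_0,\dots,w_{r-1}$ linearly independent over $C((\sigma))$. Scaling and truncating gives such a $w_0$ with polynomial entries. It can be found by search, since finitely many coefficients reveal a nonzero determinant.

Write $w_r=\sum_{i<r}a_iw_i$. The series $U=w_0H$ satisfies $U^{(i)}=w_iH$. Therefore $U^{(r)}=\sum a_iU^{(i)}$, and $U=0$ implies $H=0$.

The order of a nonzero $U$ is a root of the indicial polynomial of this equation. That polynomial is nonzero and is determined by finitely many coefficients. Its integer roots can be bounded by passing to a nonzero multiple with coefficients in $\mathbb Q[\lambda_1,\lambda_2,\dots]$. Return a larger $N$. ∎

*Proof (Lemma 3).* The algorithm searches for a certificate with three parts, allowing a reordering of $x_2,\dots,x_n$.

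**(i) A chart.** This consists of an ideal $\mathfrak v\subseteq C[x]$, a number $d\ge1$, polynomials $p=(p_{d+1},\dots,p_n)$ in $\mathfrak v$, and a nonzero multiple $\delta\in C[x]$ of $\det(\partial p/\partial x_{>d})$, such that $\delta\mathfrak v\subseteq(p)$.

Call $\zeta=(x_1,\dots,x_d,s)$ the *free coordinates*. By Cramer's rule there are polynomial vector fields $\theta_j$ with $\theta_jp=0$, $\theta_j\zeta_j=\delta$, and $\theta_j\zeta_i=0$ for $i\ne j$. Let $\gamma$ be a curve with $p(\gamma)=0$ and $\delta(\gamma)\ne0$. Then $\mathfrak v$ vanishes at $\gamma$, so every $E\equiv_{\mathfrak v}0$ does. Moreover, the chain rule gives

$$\delta(\gamma)\,E(\gamma)'=\sum_j\zeta_j(\gamma)'\,(\theta_jE)(\gamma)\qquad(E\in\mathcal R).\tag{5}$$

**(ii) A Darboux equation.** This consists of a column $H$ over $\mathcal R$ that contains all equations of the system, a subcolumn $G$ of $H$, an element $h\in\mathcal R$, and matrices $B_j,\Gamma$ over $\mathcal R$, such that

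$$h\,\theta_jH\equiv_{\mathfrak v}B_jH+\Gamma\,\theta_jG\qquad\text{for all }j.\tag{6}$$

Lemma 9 checks (6).

**(iii) An approximate solution.** This consists of a polynomial curve $\gamma_0$ and a choice of free coordinates other than $x_1$, as many as $G$ has entries. Let $J$ be the Jacobian determinant of $(p,G)$ with respect to $x_{>d}$ and the chosen coordinates. We require $J(\gamma_0)\ne0$ and $(p,G)(\gamma_0)\equiv0$ modulo $\sigma^kJ(\gamma_0)^2$ for some $k\ge1$. Newton's lemma then computes a curve $\gamma\equiv\gamma_0\pmod{\sigma^k}$ with $p(\gamma)=0$ and $G(\gamma)=0$.

*Acceptance and soundness.* All candidates are examined in parallel. For each one, the algorithm waits until it sees that $J(\gamma_0)$ and $(\delta h)(\gamma)$ are nonzero. By (5), (6) and $G(\gamma)=0$,

$$(\delta h)(\gamma)\,H(\gamma)'=\Big(\sum_j\zeta_j(\gamma)'\,B_j(\gamma)\Big)H(\gamma).\tag{7}$$

The algorithm obtains $N$ for (7) from Lemma 10, and accepts if $H(\gamma)\equiv0\pmod{\sigma^N}$. In that case $H(\gamma)=0$, so $\gamma$ is a solution.

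*Completeness.* Let $\gamma^*=(x^*,s^*)$ be a solution, and let the flow series be differentially algebraic.

*Step 1: the chart.* Let $\mathfrak v$ be the prime ideal of the polynomials that vanish at $x^*$. Extend $x_1^*=\sigma$ to a transcendence basis $x_1^*,\dots,x_d^*$ of $C(x^*)$. Let $p_i$ be the minimal polynomial of $x_i^*$ over this basis, with denominators cleared. Their Jacobian determinant is nonzero at $x^*$, so they generate $\mathfrak v$ after localization at $\mathfrak v$. This gives a suitable $\delta\notin\mathfrak v$.

Applying $\theta_j$ to $\delta\mathfrak v\subseteq(p)$ shows that $\theta_j\mathfrak v\subseteq\mathfrak v$. So the $\theta_j$ act on the domain $(C[x]/\mathfrak v)[[s]]$. Their coefficients depend only on $x$, so they commute with all $\partial/\partial s_i$.

*Step 2: a Noetherian ring stable under the $\theta_j$.* Within this domain, let $A_k$ be the $C$-algebra generated by $x$, $s$, and the results of applying at most $k$ of the $\theta_j$ to entries of the flow series. It is finitely generated and stable under all $\partial/\partial s_i$. Also $\theta_jA_k\subseteq A_{k+1}$.

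All $A_k$ lie in the image of $\mathcal R$, which has finite transcendence degree. So some $A_k$ is algebraic over $A_{k-1}$. Differentiating minimal polynomials shows that $\theta_jA_k$ lies in the fraction field of $A_k$. The $A_k$-module $M$ generated by $1$ and all $\theta_jA_k$ is finitely generated. Hence the ideal

$$\mathfrak d=\{\Delta\in A_k:\Delta M\subseteq A_k\}$$

is nonzero. Both $A_k$ and $M$ are stable under $\partial/\partial s_i$, so $\mathfrak d$ is too, by the product rule.

Take $0\ne\Delta_0\in\mathfrak d$. By the choice of $\mathfrak v$, the series $\Delta_0(x^*,s)\in C[[\sigma,s]]$ is nonzero. Translation by $s^*$ is an automorphism of that ring, so some $s$-derivative $\Delta$ of $\Delta_0$ satisfies $\Delta(\gamma^*)\ne0$. This $\Delta$ lies in $\mathfrak d$. Consequently $A=A_k[1/\Delta]$ is Noetherian, is stable under all $\theta_j$, and can be evaluated at $\gamma^*$.

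*Step 3: the Darboux equation.* Let $\mathfrak p\subset A$ be the kernel of this evaluation. Choose generators $H$ of $\mathfrak p$ in $A_k$ that include the equations of the system. Consider the matrix with columns $(\theta_jH)(\gamma^*)$. Since $H(\gamma^*)=0$ and $\zeta_1=\sigma$, equation (5) makes its first column a combination of the others.

Choose a nonzero minor of maximal size that avoids the first column. Its rows determine $G$, and its columns determine the chosen coordinates. By Cramer's rule there are $h\notin\mathfrak p$ and $\Gamma$ such that all entries of $h\,\theta_jH-\Gamma\,\theta_jG$ lie in $\mathfrak p$, for every $j$. Express them in the generators $H$, clear powers of $\Delta$, and lift to $\mathcal R$. This gives (6).

*Step 4: the approximation.* Up to sign and a power of $\delta(\gamma^*)$, the determinant $J(\gamma^*)$ is the product of the chosen minor and the Jacobian determinant of $p$. So it is nonzero. Therefore all sufficiently long truncations $\gamma_0$ of $\gamma^*$ satisfy (iii), and the resulting curves $\gamma$ converge $\sigma$-adically to $\gamma^*$.

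On equation (7) for $\gamma^*$, the algorithm of Lemma 10 reads finitely many coefficients and returns some $N$. For $\gamma$ close enough to $\gamma^*$, we have $(\delta h)(\gamma)\ne0$, that algorithm returns the same $N$, and $H(\gamma)\equiv H(\gamma^*)=0\pmod{\sigma^N}$. This certificate is accepted. ∎

*Proof (Lemma 4).* Let $L=\bigcup_eC((\sigma^{1/e}))$ be the algebraically closed field of Puiseux series. Every element of $\mathcal S(u)$ can be evaluated at the points of $L$.

A *description* is a formula built by conjunction, disjunction and existential quantification over $\mathcal O$. Its atoms are polynomial equations and inequations, membership in $\mathfrak m$, and the graphs, on points, of partial derivatives of the flow series. We claim that for every name and every partial derivative of it, a description of the graph can be computed.

This is immediate for the generators. It is preserved by ring operations and substitution, by the product and chain rules.

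For a division $f=qg+r$ in the variable $z$, use induction on a multi-index $\alpha$ in the other variables. Differentiation gives

$$f_\alpha:=\partial^\alpha f-\sum_{\beta<\alpha}\tbinom{\alpha}{\beta}\,\partial^\beta q\;\partial^{\alpha-\beta}g\;=\;(\partial^\alpha q)\,g+\partial^\alpha r.\tag{8}$$

By induction, all $z$-derivatives of $f_\alpha$ have descriptions.

Fix the other variables at a point. By preparation, $g$ has exactly $d$ zeros in the range of $z$, counted with multiplicity. By (8), $\partial^\alpha r$ is the unique polynomial of degree below $d$ that agrees with $f_\alpha$ at these zeros, to their multiplicities. A disjunction over the multiplicities, with quantifiers for the distinct zeros, therefore describes its coefficients.

At any given $z$, the series $g$ vanishes to some order $m\le d$. The $z$-derivatives of (8) of orders $m,\dots,m+j$ form a triangular linear system for the $\partial_z^i\partial^\alpha q$ with $i\le j$. Its diagonal entries are nonzero multiples of $\partial_z^mg$. A disjunction over $m$ describes these derivatives. This proves the claim.

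Now evaluate a series $f(x;\rho)$ at $x=\lambda$ and $\rho=\sigma\tilde\lambda$, where $\lambda,\tilde\lambda$ are disjoint tuples of the indeterminates $\lambda_i$. By their algebraic independence, the value is zero if and only if $f=0$. So $f=0$ is equivalent to a computable description without free variables, with constants from $C[\sigma]$.

Any witnesses for this description lie in some $C[[\sigma^{1/e}]]$. Replace $\sigma$ by $\sigma^e$. Then $a\in\mathfrak m$ becomes $a=\sigma\tilde a$, and $a\ne0$ becomes $a\tilde a=\sigma^k$ for some $k$, with new unknowns $\tilde a$. Give each occurrence of a flow series its own argument unknowns, tied to the original arguments by equations.

Listing all choices of $e$, of disjuncts and of exponents $k$ gives a computable sequence of flow systems. One of them is solvable if and only if $f=0$. Adjoining derivatives preserves differential algebraicity. Running Lemma 3 on these sequences in parallel, for all differences of names, gives the required enumeration. ∎

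## C Proof for Section 6

*Proof (Lemma 5).* The norm is submultiplicative and monotone in the radii. Replacing $N$ by a power of $N$ shows that a bound as in the lemma yields similar bounds when the bounded radii are any given powers of $N$. If every term of a series contains one of certain variables, then multiplying their radii by $N^{-j}$ multiplies the norm by at most $N^{-j}$. We use induction on names. All exponents chosen below are computable and independent of $N$.

*Ring operations and substitution.* Polynomials, sums and products are immediate. In an admissible substitution, the images of bounded variables have norm at most a power of $N$. The images of small variables lie in $I$, so their norms can be brought below any prescribed power of $N^{-1}$. The induction hypothesis then applies.

*Flow series.* Let $\partial_sY=g(Y)$. Choose $a$ so that the initial values have norm at most $N^a-1$. Choose $k\ge a$ so that the entries of $g$ have norm at most $N^k$ at radius $N^a$. If $s$ has radius $N^{-k}$, the Picard map $Y\mapsto Y(x,0)+\int_0^sg(Y)$ preserves the bound $N^a$. Its iterates converge coefficientwise to $Y$, so $Y$ obeys that bound.

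*Division.* Let $f=qg+r$, and write $Z$ for the radius of $z$. We first choose the radii as powers of $N$ so that $\|g-z^d\|\le Z^d/2$, and so that the induction hypothesis bounds $\|f\|$. Write $g-z^d=g_0+g_1$ as follows.

- If $z$ is bounded, $g_0$ is a polynomial of degree below $d$ in $z$, and $g_1\in I$. Enlarge $Z$ until $\|g_0\|\le Z^d/4$. Then shrink the small radii until $\|g_1\|\le Z^d/4$.
- If $z$ is small, $g_0$ is divisible by $z^{d+1}$, and every term of $g_1$ contains another small variable. Shrink $Z$ until $\|g_0\|\le Z^d/4$. Then shrink the other small radii until $\|g_1\|\le Z^d/4$.

Give bounded variables weight $0$, give $z$ weight $1$ if it is small, and give all other small variables weight $d+1$. Let $e$ be the weight of $z^d$. Every term of $g-z^d$ has weight at least $e$. Let $q_j$ and $r_j$ be the parts of $q$ and $r$ of weight at most $j$ and $j+e$, respectively. Both are polynomials.

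In the identity $qz^d+r=f-q(g-z^d)$, the two summands on the left have no monomial in common. Comparing the parts of weight at most $j+e$ gives

$$Z^d\|q_j\|+\|r_j\|\le\|f\|+\tfrac12Z^d\|q_j\|.$$

Letting $j$ grow yields $\|q\|\le2Z^{-d}\|f\|$ and $\|r\|\le\|f\|$. So the norms of $q$ and of the coefficients of $r$ are bounded by computable powers of $N$. Decreasing the radii to $N$ and $N^{-k}$, for a sufficiently large $k$, completes the proof. ∎
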